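# Self-Exciting Extremum Seeking: A Kalman Rank Condition on Recorded Data Replaces the Dither

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-enabled extremum seeking aims to replace probing signals by recorded data. A frozen data set does not determine the minimizer of an unknown cost, and data refreshed in closed loop may lose their richness. This paper shows how to rule out that loss without probing. We study a deterministic sampled-data algorithm that moves only along the negative of its least-squares gradient estimate. The estimator uses forgetting, a relative dead zone, and recording weights selected within a factor of two. Whatever values are measured, the recorded directions are persistently exciting if and only if the initial information matrix and the initial estimate form a controllable pair. Generically, $n+1$ recorded points in $\mathbb R^n$ suffice. Under this condition, with exact measurements and a small gain that depends only on $n$ and $L$, the algorithm converges globally to the set of minimizers of every static convex cost with an $L$-Lipschitz gradient and compact sublevel sets. For strongly convex costs the convergence is exponential, and a minimum step length makes it robust to arbitrary bounded noise. The results are applied to constrained minimization with a prescribed tolerance.

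*Keywords:* Extremum seeking, concurrent learning, persistence of excitation, controllability.

## 1. INTRODUCTION

An extremum seeking (ES) controller must learn the slope of an unknown cost while it descends that cost. The classical way to do both is to add a dither to the input, see Krstić and Wang (2000) and Tan et al. (2006). Since probing disturbs the plant, it is natural to ask whether recorded data can take its place. Poveda, Vamvoudakis and Benosman (2019) addressed this question with their data-enabled ES (DEES) algorithms, which build on the concurrent learning of Chowdhary and Johnson (2010). There, a rank condition on a fixed stack of data replaces persistence of excitation (PE). The accuracy of such a scheme is tied to the approximation error of a finite basis, and the stack must contain at least as many points as there are basis functions.

The obvious remedy is to use a simple local model and refresh the stack during the search. The difficulty is that the new data are then chosen by the current estimate. They may concentrate near a subspace and confirm a wrong model, which is the incomplete learning of Lai and Robbins (1982). Existing designs avoid this in several ways. The dither-free least-squares scheme of Hunnekens et al. (2014) and the derivative-based schemes of Efimov and Fridman (2025) treat scalar inputs. The multivariable estimators of Guay and Dochain (2015) and Danielson et al. (2021) keep a dither. Probing can also be made to vanish asymptotically, as in Yilmaz et al. (2024) and, for identification, Oveissi and Goel (2026). The sliding-mode scheme of Aminde et al. (2026) has no dither, but it cycles through the coordinate axes and converges to a neighborhood of the optimizer. In derivative-free optimization, Fasano et al. (2009) observed that interpolation methods often work without geometry-improving steps. Scheinberg and Toint (2010) showed that omitting these steps can lead to non-stationary limits, and the recent guarantees of Chaudhry et al. (2026) use such steps. Greedy least squares does learn in contextual bandits when random contexts supply the excitation (Bastani et al., 2021). To our knowledge, no earlier deterministic multivariable scheme that moves only along its own least-squares gradient has been shown to generate its own excitation.

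This paper gives such a scheme and identifies exactly which data it needs. Let $R$ be the information matrix of the recorded data and $g$ the gradient estimate. When the next sample is taken along $g$, the least-squares update acts on the pair $(R,g)$ as a *state feedback*, followed by a change of coordinates. Controllability of $(R,g)$ is therefore preserved whenever that change of coordinates is invertible. We turn this observation into three results.

1. With a relative dead zone and a simple rule for the recording weight, the recorded directions are PE if and only if the initial pair is controllable (Lemma 5 and Theorem 9). No assumption is made on the measured values. The smallest eigenvalue of $R$ is eventually bounded below by a universal multiple of $n^{-3}$.
2. Under the same condition and with a small gain, the algorithm minimizes every convex cost with a Lipschitz gradient and compact sublevel sets, given exact measurements (Theorem 12). For strongly convex costs it converges exponentially and, with a minimum step length, tolerates arbitrary bounded noise. If the condition fails, some cost consistent with the data is not minimized.
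3. For smooth convex costs on a compact convex set with nonempty interior, a generic stack of $n+1$ points achieves every prescribed tolerance (Corollary 14).

Section 2 fixes the notation. Section 3 contains the algorithm and its analysis, Section 4 treats constraints, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATION

Throughout, $n\ge2$ and logarithms are in base 2. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $|x|_{\mathcal X}$ for the distance from $x$ to a set $\mathcal X$, and $\mathbb B$ for the closed unit ball. The smallest eigenvalue and singular value are $\lambda_{\min}$ and $\sigma_{\min}$. A sequence of unit vectors $d_i$ is PE if $\sum_{j=i}^{i+N-1}d_jd_j^\top\succeq\alpha I$ for some $N,\alpha>0$ and all $i$.

The pair $(R,g)$ is *controllable* if
$$\mathcal C(R,g):=[\,g,\ Rg,\ \dots,\ R^{n-1}g\,]$$
is invertible. For symmetric $R$, the Hautus test says that this holds if and only if the eigenvalues of $R$ are simple and no eigenvector is orthogonal to $g$ (Kailath, 1980).

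Let $0\prec R\preceq I$ and $|d|=1$, with $(R,d)$ controllable. Let $\ell(R,d)^\top$ be the last row of $\mathcal C(R,d)^{-1}$, which is the vector in Ackermann's formula. Thus $\ell^\top R^jd=0$ for $j\le n-2$ and $\ell^\top R^{n-1}d=1$. Let $\lambda_j,v_j$ be the eigenvalues and orthonormal eigenvectors of $R$, and put $\chi_j(z):=\prod_{m\ne j}(z-\lambda_m)$. Then
$$|\ell|\ge1,\qquad |\ell^\top R^md|\le2^m\ \ (m\ge0),\qquad v_j=(v_j^\top\ell)\,\chi_j(R)d. \tag{1}$$
The first claim follows from $|R^{n-1}d|\le1$. For the second, $\ell^\top R^md$ is the coefficient of $z^{n-1}$ in the polynomial that interpolates $z^m$ at the eigenvalues. This divided difference is at most $\binom m{n-1}$ in modulus, because the eigenvalues lie in $(0,1]$. For the third, $\chi_j(R)d$ is parallel to $v_j$ and $\ell^\top\chi_j(R)d=1$.

If $f$ is convex with an $L$-Lipschitz gradient, then for all $x,z$ (Nesterov, 2004, Thm. 2.1.5)
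$$f(x)\ge f(z)+\nabla f(z)^\top(x-z)+\tfrac1{2L}|\nabla f(x)-\nabla f(z)|^2. \tag{2}$$

## 3. SELF-EXCITING DATA-ENABLED EXTREMUM SEEKING

We wish to minimize an unknown function $f$ from measurements $y_k$ taken at inputs $x_k$, $k=0,1,\dots$

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has compact sublevel sets. The measurements satisfy $|y_k-f(x_k)|\le\eta$ for some $\eta\ge0$.

We denote the minimum value by $f^*$ and the set of minimizers by $\mathcal A$. Assumption 1 is not used in Sections 3.2 and 3.3.

### 3.1 Feedback Structure

The recorded data are unit directions $\bar d_j$, slopes $\bar s_j$ and weights $\bar w_j>0$, for $j=1,\dots,\bar k$. Each direction and slope is the normalized difference and the difference quotient of two recorded points. We assume that the directions span $\mathbb R^n$, which is the usual rank condition for an affine model. We scale the weights so that
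$$R_0:=\sum_j\bar w_j\bar d_j\bar d_j^\top\preceq I,\qquad\text{and set}\qquad g_0:=R_0^{-1}\sum_j\bar w_j\bar s_j\bar d_j .$$

The algorithm has a gain $\varepsilon>0$ and a floor $\omega\ge0$. The floor is zero when the measurements are exact. The forgetting factor is $\beta:=2^{-1/n}$, so that
$$\beta^n=\tfrac12,\qquad 1-\beta\ge\tfrac1{2n}.$$
The index $k$ counts samples, and the index $i$ counts the samples recorded online. Given the current model $(R_i,g_i)$, let $d_i:=g_i/|g_i|$ and apply
$$x_{k+1}=x_k-t_id_i,\qquad t_i:=\varepsilon\max\{|g_i|,\omega\}. \tag{3}$$
For $\omega=0$ this is the certainty-equivalence law $x_{k+1}=x_k-\varepsilon g_i$. If $g_0=0$, the input stays at $x_0$.

The measured slope is $s:=(y_k-y_{k+1})/t_i$, whereas the model predicts $|g_i|$. Let $a:=s/|g_i|-1$ be the relative error. If $|a|<1/2$, the sample is discarded and the model is kept. Otherwise the sample is recorded: set $(s_i,a_i):=(s,a)$ and
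$$R_{i+1}=\beta R_i+w_id_id_i^\top,\qquad g_{i+1}=g_i+w_i(s_i-|g_i|)R_{i+1}^{-1}d_i, \tag{4}$$
with the weight
$$w_i\in\operatorname*{argmax}_{w\in\{\frac1{2n},\frac1{2n+2},\dots,\frac1{4n}\}}\ \sigma_{\min}\Big(\frac\beta wR_i+d_id_i^\top+a_iI\Big). \tag{5}$$

The recursion (4) is ordinary recursive least squares, since $R_{i+1}g_{i+1}=\beta R_ig_i+w_is_id_i$. Hence $g_i$ is the exact weighted least-squares fit to the recorded slopes. Since $w_i\le1-\beta$, we have $0\prec R_i\preceq I$ for all $i$.

Dead zones are a standard device of robust adaptive control (Ioannou and Sun, 2012). Rule (5) is inspired by the singular-value-based data recording of Chowdhary and Johnson (2011), although it involves a different matrix. Neither rule adds anything to the input. For example, if $f$ is affine and all data are exact, then nothing is recorded online and $x_k$ moves on a straight line.

### 3.2 Richness of the Recorded Data

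**Definition 2.** The recorded data are *Kalman rich* if $(R_0,g_0)$ is controllable. □

The next result shows that this asks little more than the usual rank condition. It applies, for instance, to $n+1$ affinely independent points at one of which the measured cost differs from its values at all the others.

**Proposition 3.** Suppose that $n$ of the recorded directions are linearly independent and have nonzero slopes. Then the data are Kalman rich for almost every choice of weights. □

*Proof:* The data are Kalman rich if and only if $\det\mathcal C(R_0,R_0g_0)\neq0$. This determinant is a polynomial in the weights, so it suffices to show that it is not identically zero. Give zero weight to all but the $n$ directions in the statement. Then $g_0$ solves $\bar d_j^\top g_0=\bar s_j$ for $j\le n$ and does not depend on the weights.

Let $W_j:=\operatorname{span}\{\bar d_1,\dots,\bar d_j\}$, with $W_0=\{0\}$. We relabel the directions, for $j=n,n-1,\dots,1$ in turn. The projection of $g_0$ onto $W_j$ is nonzero, because the slopes are nonzero. Permute $\bar d_1,\dots,\bar d_j$ so that this projection has a nonzero coefficient on $\bar d_j$. Then the unit normal $o_j$ to $W_{j-1}$ in $W_j$ satisfies $o_j^\top g_0\ne0$.

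Now take $\bar w_j=\tau^j$ with $\tau\downarrow0$. The first $j$ terms of $R_0$ form a matrix with range $W_j$ whose nonzero eigenvalues are at least a constant times $\tau^j$. The remaining terms are $O(\tau^{j+1})$. So for small $\tau$ the eigenvalues of $R_0$ are simple, and the span of the top $j$ eigenvectors tends to $W_j$. The eigenvectors therefore tend to $\pm o_j$, and the Hautus test applies. ■

We next rewrite (4). With $b_i:=w_ia_i$,
$$g_{i+1}=M_ig_i,\qquad M_i:=I+b_iR_{i+1}^{-1},\qquad |b_i|\ge\tfrac1{8n}. \tag{6}$$
Until the end of Section 3.3, $(a_i)_{i\ge0}$ is an *arbitrary* sequence with $|a_i|\ge1/2$. A finite sequence can be extended in any admissible way. Define
$$q_i:=d_i^\top R_i^{-1}d_i,\qquad Q_i:=1+\frac{w_iq_i}\beta=\frac{2\det R_{i+1}}{\det R_i},\qquad h_i:=-\log\lambda_{\min}(R_i).$$
The second expression for $Q_i$ is the matrix determinant lemma. It gives
$$\prod_{i=r}^{r+J-1}Q_i=2^J\frac{\det R_{r+J}}{\det R_r}\le2^{J+nh_r}. \tag{7}$$

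**Lemma 4.** Rule (5) ensures that $\sigma_{\min}(R_{i+1}+b_iI)\ge|b_i|/(5nQ_i)$. In particular $M_i$ is invertible, and if $g_0\neq0$ then $g_i\ne0$ for all $i$. □

*Proof:* Drop the index $i$. Let $S(\tau):=\tau\beta R+dd^\top$ for $\tau\in\{2n,2n+2,\dots,4n\}$, so that $R_{i+1}+bI=w(S(1/w)+aI)$. The claim is clear if $a>0$, so let $a<0$.

Put $D:=4n+q/\beta$. Since $dd^\top\preceq qR$, we have $S(\tau)\preceq D\beta R$. Hence, for grid values $\tau'>\tau$,
$$S(\tau')\succeq S(\tau)+2\beta R\succeq\frac{D+2}D\,S(\tau).$$
By Weyl's monotonicity, the $j$-th ordered eigenvalue of $S(\tau)$ lies in the open interval $\big(\frac{D}{D+1}|a|,\frac{D+2}{D+1}|a|\big)$ for at most one grid value. There are $n$ eigenvalues and $n+1$ grid values. So some grid value, and hence the maximizer in (5), satisfies $\sigma_{\min}(S+aI)\ge|a|/(D+1)$. Finally, $D+1\le5nQ$ because $w\ge1/(4n)$. ■

The following identity is the basis of the paper.

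**Lemma 5.** (Invariance) The subspace $\mathcal K:=\operatorname{range}\mathcal C(R_i,g_i)$ does not depend on $i$, and
$$\det\mathcal C(R_{i+1},g_{i+1})=2^{-(n-1)/2}\det(M_i)\,\det\mathcal C(R_i,g_i). \tag{8}$$
In particular, if the data are not Kalman rich, then all $d_i$ lie in the proper subspace $\mathcal K$ and are not PE. □

*Proof:* For every $u$, the vector $R_{i+1}u-\beta R_iu$ is a multiple of $g_i$. By induction, $R_{i+1}^jg_i$ equals $\beta^jR_i^jg_i$ plus a combination of $g_i,\dots,R_i^{j-1}g_i$. Since $M_i$ commutes with $R_{i+1}$,
$$\mathcal C(R_{i+1},g_{i+1})=M_i\,\mathcal C(R_{i+1},g_i)=M_i\,\mathcal C(R_i,g_i)\,U_i, \tag{9}$$
where $U_i$ is upper triangular with diagonal $1,\beta,\dots,\beta^{n-1}$. This gives (8). The range of $\mathcal C(R_{i+1},g_i)$ equals that of $\mathcal C(R_i,g_i)$. It is invariant under $R_{i+1}$, so the invertible matrix $M_i$ maps it onto itself. ■

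### 3.3 Online Learning with Self-Generated Excitation

Lemma 5 preserves controllability, but it gives no uniform bound. Two mechanisms provide one. First, a direction that is almost uncontrollable receives almost no data, so forgetting shrinks its eigenvalue. Second, $M_i$ strongly amplifies directions with small eigenvalues. Lemmas 7 and 8 make this precise.

In this subsection the data are Kalman rich. Put
$$\ell_i:=\ell(R_i,d_i),\qquad \rho_i:=|M_id_i|,\qquad N_i:=M_i/\rho_i .$$
The matrix $N_i$ is symmetric and commutes with $R_{i+1}$. By (6) and (9),
$$d_{i+1}=N_id_i,\qquad \ell_{i+1}=\beta^{1-n}N_i^{-1}\ell_i. \tag{10}$$
We also use the constants $c:=11+2\log n$ and $\gamma:=6+\log n$.

**Lemma 6.** For all $i$ and all $u\in\mathbb R^n$,
$$\rho_i\le8n|b_i|Q_{i+1},\qquad |N_i^{-1}u|\le40n^2Q_iQ_{i+1}|R_{i+1}u|.$$
□

*Proof:* Let $\lambda_j$ be the eigenvalues of $R_{i+1}$ and $\delta_j$ the coordinates of $d_i$ in its eigenbasis. Put $m_j:=1+b_i/\lambda_j$. Then $\sum\delta_j^2=1$ and $\rho_i^2=\sum m_j^2\delta_j^2$. Using $|b_i|/\lambda_j\ge|m_j|-1$ and Jensen's inequality,
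$$|b_i|q_{i+1}\rho_i^2=\sum_j\frac{|b_i|}{\lambda_j}m_j^2\delta_j^2\ge\sum_j|m_j|^3\delta_j^2-\rho_i^2\ge\rho_i^3-\rho_i^2 .$$
Hence $\rho_i\le1+|b_i|q_{i+1}\le|b_i|(8n+q_{i+1})\le8n|b_i|Q_{i+1}$. The second claim follows from $N_i^{-1}=\rho_i(R_{i+1}+b_iI)^{-1}R_{i+1}$ and Lemma 4. ■

**Lemma 7.** For every $T\ge1$,
$$|\ell_T|\le2^{nc^2/2}\Big(\sum_{j=1}^T2^{-j}\,2^{n(h_{T-j}+h_{T-j+1})}+2^{-T}\,2^{n(h_0+h_1)}|\ell_0|\Big). \tag{11}$$
□

*Proof:* For $m\ge1$,
$$R_{i+1}^m-(\beta R_i)^m=w_i\sum_{r=0}^{m-1}R_{i+1}^{m-1-r}d_id_i^\top(\beta R_i)^r .$$
By (1), this gives $|R_{i+1}^m\ell_i|\le\beta^m|R_i^m\ell_i|+2^m$. Combine it with (10), Lemma 6 and $\beta^{1-n}\le2$. With $\Gamma_i:=80n^2Q_iQ_{i+1}$, we obtain for all $j\ge0$
$$|R_{i+1}^j\ell_{i+1}|\le\Gamma_i\big(\beta^{j+1}|R_i^{j+1}\ell_i|+2^{j+1}\big).$$
Iterate backwards from $i+1=T$ and $j=0$. With $P_j:=\Gamma_{T-1}\cdots\Gamma_{T-j}$ and $|R_0^T\ell_0|\le|\ell_0|$,
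$$|\ell_T|\le\sum_{j=1}^TP_j\,2^j\beta^{j(j-1)/2}+P_T\,\beta^{T(T+1)/2}|\ell_0| .$$
By (7), $P_j\le(320n^2)^j\,2^{n(h_{T-j}+h_{T-j+1})}$. Since $640\cdot2^{1/(2n)}\le2^{10}$,
$$(640n^2)^j\beta^{j(j-1)/2}\le2^{-j}\,2^{cj-j^2/(2n)}\le2^{-j}\,2^{nc^2/2}.$$
Applying this to each term, with $j=T$ for the last one, proves (11). ■

**Lemma 8.** Let $0<Y\le h_T-\gamma$, and suppose that $r:=T-\lceil nY\rceil\ge0$. Then
$$Y^2\le4+2h_{r+1}+\tfrac2n\log|\ell_r| . \tag{12}$$
□

*Proof:* Let $J:=T-r$. For $r\le m\le T$ put $\Pi_m:=N_{m-1}\cdots N_r$, with $\Pi_r=I$. We bound $\|\Pi_T\|$ from both sides.

*Step 1: Upper bound.* By (4) and (10),
$$R_{m+1}\Pi_{m+1}=N_mR_{m+1}\Pi_m=\beta N_mR_m\Pi_m+w_md_{m+1}d_m^\top\Pi_m .$$
Induction on $m$ gives
$$R_m\Pi_m=\beta^{m-r}\Pi_mR_r+d_m\sum_{i=r}^{m-1}\beta^{m-1-i}w_i\,d_i^\top\Pi_i. \tag{13}$$
Define the norm $|u|_*:=\max_{r\le m\le T}|\Pi_mu|$. Since $\Pi_md_r=d_m$, we have $|d_r|_*=1$. The coefficients $\beta^{m-1-i}w_i$ sum to at most one, so (13) gives $|R_ru|_*\le2\beta^{-J}|u|_*$. Hence $|(R_r-\lambda I)u|_*\le3\beta^{-J}|u|_*$ for $\lambda\in[0,1]$.

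By the last identity in (1), the eigenvectors of $R_r$ satisfy $|v_j|_*\le(3\beta^{-J})^{n-1}|v_j^\top\ell_r|$. Expanding a unit vector in this basis and using the Cauchy–Schwarz inequality,
$$\|\Pi_T\|\le2^{2n+J}|\ell_r| . \tag{14}$$

*Step 2: Lower bound.* Let $u_T$ be a unit eigenvector of $R_T$ for the eigenvalue $2^{-h_T}$. Define $u_i:=N_iu_{i+1}$ for $i=T-1,\dots,r$, so that $u_r=\Pi_T^\top u_T$. Put $\zeta_i:=2^{-h_T+(T-i)/n}$. For $0\le j\le J-1$ we have $j/n<Y$, and
$$\frac1{16n\,\zeta_{T-j}}\ge2^{Y+2-j/n}>1. \tag{15}$$
In particular, $\zeta_{i+1}\le|b_i|/2$ for $r\le i<T$.

We claim that $u_i^\top R_iu_i\le\zeta_i|u_i|^2$ for $r\le i\le T$. This holds at $i=T$. Suppose that it holds at $i+1$, and write $\zeta:=\zeta_{i+1}$ and $m(\lambda):=1+b_i/\lambda$. Then
$$\big(m(\lambda)^2-m(\zeta)^2\big)(\lambda-\zeta)\le0\qquad\text{for all }\lambda>0 .$$
For $b_i>0$ this holds because $m$ is positive and decreasing. For $b_i<0$ it holds because $m$ is increasing, $m<1$ and $m(\zeta)\le-1$. Expanding $u_{i+1}$ in the eigenbasis of $R_{i+1}$ gives
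$$\rho_i^2\,u_i^\top(R_{i+1}-\zeta I)u_i\le m(\zeta)^2\,u_{i+1}^\top(R_{i+1}-\zeta I)u_{i+1}\le0 .$$
Since $R_i\preceq R_{i+1}/\beta$ and $\zeta_i=\zeta/\beta$, the claim follows.

The claim and the Cauchy–Schwarz inequality give $|R_{i+1}^{-1}u_{i+1}|\ge|u_{i+1}|/\zeta_{i+1}$. By Lemma 6,
$$|u_i|\ge\frac1{\rho_i}\Big(\frac{|b_i|}{\zeta_{i+1}}-1\Big)|u_{i+1}|\ge\frac{|u_{i+1}|}{16n\,\zeta_{i+1}Q_{i+1}} .$$
Multiplying these inequalities and using (7) and (15),
$$\log\|\Pi_T\|\ge J(Y+2)-\frac{J(J-1)}{2n}-J-nh_{r+1}. \tag{16}$$

*Step 3: Comparison.* Inequalities (14) and (16) give
$$JY-\frac{J(J-1)}{2n}\le2n+nh_{r+1}+\log|\ell_r| .$$
The left side equals $\big((nY)^2-(J-nY)^2+J\big)/(2n)$. It is at least $nY^2/2$, because $(J-nY)^2\le1\le J$. ■

**Theorem 9.** (Self-Excitation) Suppose that the recorded data are Kalman rich, and define
$$\lambda_*:=2^{-23}n^{-3}\,\min\{1,\,64n\lambda_{\min}(R_0)\}^2\,|\ell_0|^{-1/n}.$$
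For every sequence $(a_i)$ with $|a_i|\ge1/2$, the recursion (4)–(5) satisfies:

(a) $R_i\succeq\lambda_*I$ for all $i\ge0$.

(b) $R_i\succeq2^{-24}n^{-3}I$ for all sufficiently large $i$.

(c) $\sum_{j=i}^{i+N-1}d_jd_j^\top\succeq n\lambda_*I$ for all $i\ge0$, where $N:=\lceil n\log(2/\lambda_*)\rceil$. □

*Proof:* (a) Put $\theta:=\max\{0,h_0-\gamma\}$ and $\Lambda:=\frac1n\log|\ell_0|\ge0$. We must show that $h_i\le23+3\log n+2\theta+\Lambda$.

Fix a finite horizon, let $H$ be the largest value of $h_i$ on it, and choose $T$ with $h_T=H$. We may assume that $Y:=H-\gamma-\theta>0$. Since $R_T\succeq\beta^TR_0$, we have $H\le h_0+T/n$, and so $\lceil nY\rceil\le T$. Thus Lemma 8 applies.

The coefficients $2^{-j}$ and $2^{-T}$ in (11) sum to one, and $|\ell_0|\ge1$. Hence $\log|\ell_r|\le nc^2/2+2nH+n\Lambda$ for all $r\le T$. Now (12) gives
$$Y^2\le c^2+4+6(Y+\gamma+\theta)+2\Lambda. \tag{17}$$
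Since $13+6\gamma=3c+16\le6c+9$,
$$(Y-3)^2\le(c+3)^2+6\theta+2\Lambda\le(c+3+\theta+\Lambda)^2 .$$
Therefore $H\le\gamma+c+6+2\theta+\Lambda$, which is the required bound.

(b) By (a), the sequence $(h_i)$ is bounded. Let $H_\infty:=\limsup h_i$. Dominated convergence in (11) gives $\limsup\log|\ell_i|\le nc^2/2+2nH_\infty$. If $H_\infty>\gamma$, apply Lemma 8 with $Y=h_T-\gamma$ along a sequence $T\to\infty$ on which $h_T\to H_\infty$. Then $r\to\infty$, and in the limit we obtain (17) with $Y=H_\infty-\gamma$ and $\theta=\Lambda=0$. In either case $H_\infty\le23+3\log n$, which implies (b).

(c) By (4) and (a),
$$\lambda_*I\preceq R_{i+N}\preceq\beta^NI+\frac1{2n}\sum_{j=i}^{i+N-1}d_jd_j^\top ,$$
and $\beta^N\le\lambda_*/2$. ■

**Remark 10.** Neither recording rule can simply be dropped from Theorem 9. Without the dead zone, the sequence $a_i\equiv0$ keeps $d_i$ constant. With a fixed weight $w$, the single value $a_i=-\lambda_{\max}(R_{i+1})/w\le-1$ destroys controllability, by (8).

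Simple stacks already give a polynomial excitation level. Take the $n$ coordinate directions with weights $\bar w_j=j/n$, and suppose that every entry of $d_0$ has modulus at least $2^{-n}$. By (1),
$$|\ell_0|\le2^n\sum_j\frac{n^{n-1}}{(j-1)!\,(n-j)!}\le(4e)^n ,$$
so $\lambda_*\ge2^{-27}n^{-3}$. □

### 3.4 Robust Certainty-Equivalence Optimization Dynamics

We now close the loop. Call *leg $i$* the set of steps taken with the model $(R_i,g_i)$. Each discarded sample lowers the measured cost by at least $t_i|g_i|/2$, and $y_k\ge f^*-\eta$. So every leg is finite. It consists of $m_i\ge0$ discarded samples followed by one recorded sample, and it runs from $z_i$ to $z_{i+1}=z_i-(m_i+1)t_id_i$, with $z_0=x_0$. Define
$$e_i:=g_i-\nabla f(z_i),\qquad V_i:=e_i^\top R_ie_i,\qquad E_i:=f(z_i)-f^*+\frac{V_i}{32nL}.$$
The decay of $V_i$ is the standard estimate for least squares with forgetting (Johnstone et al., 1982). The additional work is to control the drift of the gradient along a leg of arbitrary length.

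**Lemma 11.** Suppose that Assumption 1 holds, $g_0\ne0$ and $2\eta\le\varepsilon\omega^2$. If $R_i\succeq\lambda I$ and $\varepsilon\le2^{-10}\lambda/(n^2L)$, then
$$E_{i+1}\le E_i-\frac\varepsilon6|\nabla f(z_i)|^2-\frac{V_i}{256n^2L}+\frac{\omega^2}{16n^2L}. \tag{18}$$
□

*Proof:* Drop the index $i$ and put $G:=\max\{|g|,\omega\}$. Then $t=\varepsilon G$, $|g|\ge G-\omega$ and $L\varepsilon\le1/6$. Noise changes each measured slope by at most $2\eta/t\le\omega$.

Let $p:=\nabla f(z_i)$ and $p_+:=\nabla f(z_{i+1})$. Let $\varphi(\tau):=f(z_i-\tau d)$ on $[0,\bar\tau]$, where $\bar\tau:=(m+1)t$. Put
$$A:=\varphi(0)-\min\varphi,\qquad B:=\varphi(\bar\tau)-\min\varphi .$$

*Step 1: Change of the cost.* The first step of the leg gives
$$A\ge t\,d^\top p-\tfrac12Lt^2\ge\varepsilon G(G-\omega-|e|)-\tfrac1{12}\varepsilon G^2\ge\varepsilon\big(\tfrac5{12}G^2-|e|^2-\omega^2\big). \tag{19}$$
We claim that
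$$B\le\varepsilon|e|^2+4\varepsilon\omega^2. \tag{20}$$
If $m=0$, then $\varphi'\le|e|+\omega-G/2$ on $[0,t]$. Hence
$$B\le\varepsilon G\max\{0,|e|+\omega-G/2\}\le\tfrac12\varepsilon(|e|+\omega)^2,$$
which implies (20).

If $m\ge1$, the last discarded sample has measured slope above $|g|/2$. So the mean of $\varphi'$ on $[(m-1)t,mt]$ is at most $3\omega/2-G/2$. Therefore, on $[mt,\bar\tau]$,
$$\varphi'\le\tfrac32\omega-\tfrac12G+\tfrac32Lt\le\tfrac32\omega-\tfrac14G .$$
If $G\ge6\omega$, convexity gives $B=0$. If $G<6\omega$, we add three estimates:

- $\varphi(\bar\tau)-\varphi(mt)\le\varepsilon G(\frac32\omega-\frac14G)\le\frac94\varepsilon\omega^2$.
- $\varphi(mt)-\varphi(jt)\le2\eta\le\varepsilon\omega^2$ for $j\le m$, because the measured cost decreases along discarded samples.
- The minimum of $\varphi$ over the points $0,t,\dots,\bar\tau$ exceeds $\min\varphi$ by at most $Lt^2/8\le\frac34\varepsilon\omega^2$.

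This proves (20).

*Step 2: Change of the estimation error.* Let $z$ minimize $f$ on the segment $[z_i,z_{i+1}]$. Then $\nabla f(z)^\top(x-z)\ge0$ on this segment. By (2), $|p-\nabla f(z)|^2\le2LA$ and $|p_+-\nabla f(z)|^2\le2LB$. Hence
$$|p_+-p|^2\le4L(A+B).$$
The recorded slope satisfies $|s-d^\top p_+|\le Lt/2+\omega$.

The quadratic $\xi\mapsto\beta(\xi-g)^\top R(\xi-g)+w(s-d^\top\xi)^2$ is nonnegative, has Hessian $2R_{i+1}$, and is minimized at $g_{i+1}$. Its value at $p_+$ is therefore at least $V_{i+1}$. Using Young's inequality, $R\preceq I$ and $\beta\le1-\frac1{2n}$,
$$\begin{aligned}V_{i+1}&\le\beta\big(1+\tfrac1{4n}\big)V+\beta(1+4n)|p_+-p|^2+w\big(\tfrac12Lt+\omega\big)^2\\&\le\big(1-\tfrac1{4n}\big)V+16nL(A+B)+\tfrac1n\big(\tfrac14L^2\varepsilon^2G^2+\omega^2\big).\end{aligned}$$

*Step 3: Combination.* Since $f(z_{i+1})-f(z_i)=B-A$,
$$E_{i+1}-E_i\le\frac{3B-A}2-\frac V{128n^2L}+\frac{L\varepsilon^2G^2}{128n^2}+\frac{\omega^2}{32n^2L}.$$
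By (19) and (20), $(3B-A)/2\le2\varepsilon|e|^2+\frac{13}2\varepsilon\omega^2-\frac5{24}\varepsilon G^2$. The condition on $\varepsilon$ gives
$$\frac V{256n^2L}\ge4\varepsilon|e|^2,\qquad \frac{L\varepsilon}{128n^2}\le\frac1{120},\qquad \frac{13}2\varepsilon\le\frac1{32n^2L}.$$
Therefore
$$E_{i+1}-E_i\le-\varepsilon\big(\tfrac15G^2+2|e|^2\big)-\frac V{256n^2L}+\frac{\omega^2}{16n^2L}.$$
Finally, $|p|^2\le(G+|e|)^2\le6(\frac15G^2+2|e|^2)$. ■

### 3.5 Main Result

Theorem 9 supplies the lower bound on $R_i$ that Lemma 11 requires. This yields a necessary and sufficient condition on the data.

**Theorem 12.** (Dither-Free Convergence) Consider the algorithm (3)–(5) under Assumption 1, from any $x_0\in\mathbb R^n$. Suppose that the recorded data are Kalman rich and that
$$0<\varepsilon\le2^{-34}n^{-5}L^{-1}. \tag{21}$$

(a) If $\eta=\omega=0$, then $f(x_k)\to f^*$ and $|x_k|_{\mathcal A}\to0$.

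(b) If $f$ is $\mu$-strongly convex and $2\eta\le\varepsilon\omega^2$, then along every solution there is a constant $C$ such that, for all $k$,
$$f(x_k)-f^*\le C\,e^{-(\mu\varepsilon)^2k/12}+\frac{\omega^2}{5n^2L\mu\varepsilon}. \tag{22}$$
For $\eta=\omega=0$, the input converges exponentially to the minimizer along a path of finite length.

(c) Items (a) and (b) also hold if (21) is replaced by $0<\varepsilon\le2^{-10}\lambda_*/(n^2L)$. In that case one can take $C=2E_0$, and for $\eta=\omega=0$ one has $f(x_k)-f^*\le E_0$ for all $k$.

(d) Conversely, suppose that the data are not Kalman rich and that $f$ is strongly convex. Then there is a smooth function $\psi$, of arbitrarily small $C^2$ norm and vanishing at all recorded points, with the following property. For the cost $f+\psi$, the input stays a positive distance away from the minimizer, for all $\varepsilon$, $\omega$ and measurement errors. □

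*Proof:* Under (21), Theorem 9(b) shows that (18) holds for all $i$ from some index $i_0$ on. Under the condition in (c), Theorem 9(a) allows $i_0=0$. Also, by convexity, every $x_k$ on leg $i$ satisfies
$$f(x_k)\le\max\{f(z_i),f(z_{i+1})\}. \tag{23}$$

(a) By (18), $E_i$ is nonincreasing for $i\ge i_0$, and $\sum_i|\nabla f(z_i)|^2<\infty$. So the points $z_i$ are bounded and $\nabla f(z_i)\to0$. Convexity gives $f(z_i)\to f^*$, and (23) gives $f(x_k)\to f^*$. Since the sublevel sets are compact, $|x_k|_{\mathcal A}\to0$.

(b) We have $|\nabla f|^2\ge2\mu(f-f^*)$ and $\mu\varepsilon/3\le1/(8n)$. So (18) gives, for $i\ge i_0$,
$$E_i\le\Big(1-\frac{\mu\varepsilon}3\Big)^{i-i_0}E_{i_0}+\frac{3\omega^2}{16n^2L\mu\varepsilon}. \tag{24}$$
It remains to bound the length of a leg. If $m_i\ge1$, strong convexity implies that the true slopes of the first and last discarded steps differ by at least $\mu(m_i-1)t_i$. Both measured slopes lie within $|g_i|/2$ of $|g_i|$. So the true slopes differ by at most $|g_i|+2\omega\le3t_i/\varepsilon$.

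It follows that $m_i+1\le2+3/(\mu\varepsilon)\le4/(\mu\varepsilon)$. Thus $x_k$ lies on a leg with $i\ge\mu\varepsilon k/4-1$. Combining this with (23) and (24) proves (22), after enlarging $C$ to cover the finitely many samples before leg $i_0$. For $\omega=0$, strong convexity turns (22) into exponential decay of $|x_k|_{\mathcal A}$. Hence $\sum_k|x_{k+1}-x_k|<\infty$.

(c) The arguments above apply with $i_0=0$. They give $C=e^{\mu\varepsilon/3}E_0\le2E_0$. The bound $f(x_k)-f^*\le E_0$ follows from (23) and the monotonicity of $E_i$.

(d) By Lemma 5, $x_k$ lies in the proper affine subspace $\mathcal S:=x_0+\mathcal K$ for all $k$, whatever is measured. Let $x^*$ be the minimizer of $f$. If $x^*\notin\mathcal S$, take $\psi=0$.

Otherwise, choose a unit vector $u\perp\mathcal K$. Choose a smooth compactly supported $\chi$ with $\chi(x^*)=1$ that vanishes at every recorded point other than $x^*$. Let $\psi(x):=\delta\,\chi(x)\,u^\top(x-x^*)$. Then $\psi$ vanishes on $\mathcal S$ and at all recorded points, and $f+\psi$ is strongly convex for small $\delta>0$. Its minimizer over $\mathcal S$ is $x^*$, where its gradient is $\delta u\neq0$. So its global minimizer lies outside $\mathcal S$. ■

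**Remark 13.** The choice $\omega^2=2\eta/\varepsilon$ makes the residual in (22) proportional to $\eta$, with no statistical assumption on the noise. Items (a)–(c) do not require the initial slopes to be accurate, so the stored data may be noisy or outdated. What is persistently exciting is the sequence of *directions* of motion. For strongly convex costs and $\eta=\omega=0$, the input itself comes to rest.

The constants have not been optimized and are very conservative. The guaranteed rate is polynomial in $1/n$ and $\mu/L$, but it is slower than that of finite-difference methods, which probe. □

## 4. APPLICATION: CONSTRAINED OPTIMIZATION WITH A FIXED NUMBER OF RECORDED POINTS

Poveda et al. (2019) consider the minimization of $f$ over a compact convex set $K$. Its solution set is
$$\mathcal A_K:=\{x^*\in K:\ (x-x^*)^\top\nabla f(x^*)\ge0\ \ \forall x\in K\}.$$
Their scheme approaches $\mathcal A_K$ by enlarging the basis, and with it the stack. For smooth costs, Theorem 12 gives any tolerance with one fixed stack.

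Let $x_0$ be an interior point of $K$. For $\theta\in(0,1)$ and $\kappa>0$, define
$$K_\theta:=(1-\theta)K+\theta x_0,\qquad F(x):=f(x)+\tfrac\kappa2|x|_{K_\theta}^2 .$$
The penalty is known, so $F$ can be measured whenever $f$ can.

**Corollary 14.** Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let the measurements be exact. Let $K$ be compact and convex, with $x_0$ in its interior, and let the recorded data be Kalman rich. For every $\nu>0$ there exist $\theta,\kappa,\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*]$, the algorithm applied to $F$ with $\omega=0$ satisfies

- $x_k\in K$ for all $k$, and
- $x_k\in\mathcal A_K+\nu\mathbb B$ for all sufficiently large $k$. □

*Proof:* Let $f_K:=\min_Kf$. By compactness, there is $\delta>0$ such that $x\in K$ and $f(x)\le f_K+2\delta$ imply $|x|_{\mathcal A_K}\le\nu$. Choose $\theta$ with $\theta(f(x_0)-f_K)\le\delta$. By convexity,
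$$\min F\le\min_{K_\theta}f\le f_K+\delta .$$
Choose $\varrho>0$ with $x_0+\varrho\mathbb B\subset K$. Then $K_\theta+\theta\varrho\mathbb B\subset K$.

The function $F$ satisfies Assumption 1 with constant $L+\kappa$. Take $\varepsilon^*:=2^{-10}\lambda_*/(n^2(L+\kappa))$. Since $x_0\in K_\theta$, we have $F(x_0)=f(x_0)$ and $\nabla F(x_0)=\nabla f(x_0)$, so $V_0$ does not depend on $\kappa$. Theorem 12(c) gives $F(x_k)\le f(x_0)+V_0/(32nL)$. Bounding $f$ below by its tangent plane at $x_0$,
$$\tfrac\kappa2|x_k|_{K_\theta}^2\le\frac{V_0}{32nL}+|\nabla f(x_0)|\big(|x_k|_{K_\theta}+\operatorname{diam}K\big).$$
For sufficiently large $\kappa$, this forces $|x_k|_{K_\theta}\le\theta\varrho$ for all $k$, and so $x_k\in K$. Finally, $F(x_k)\to\min F$. Hence $f(x_k)\le F(x_k)\le f_K+2\delta$ for all large $k$. ■

By Proposition 3, a generic stack of $n+1$ points in $K$ serves for every $\nu$, and the model keeps $n$ parameters.

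## 5. CONCLUSION

Recorded data can replace the dither in multivariable extremum seeking without a parametric model of the cost. For the least-squares loop studied here, the exact requirement is controllability of the initial information matrix and estimate. Once it holds, no sequence of measurements can destroy the excitation. With a small gain, this gives exact global convergence for smooth convex costs with compact sublevel sets, and exponential, noise-robust convergence in the strongly convex case.

Theorem 9 makes no assumption on where the measurements come from, so it also applies to drifting costs and dynamic plants. Tracking and stability bounds in those settings are not proved here. The optimal dependence of the excitation level on $n$ also remains open.
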